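# How Much Must a Task-Agnostic Explorer Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

In task-agnostic reinforcement learning (RL), an agent explores without rewards and must later return $\epsilon$-optimal policies for $N$ tasks. The number of episodes this takes has been studied closely. We ask how many bits must be carried from the first phase to the second. For tabular episodic MDPs with failure probability $p$, under standard size conditions, the answer up to an absolute constant is
$$HSA\log\binom{S+n_\star}{S},\qquad n_\star=\Big\lceil \frac{H^2}{\epsilon^2}\min\big\{S,\;H\log A+\log (N/p)\big\}\Big\rceil .$$
This is the cost of recording an unordered list of $n_\star$ next states for every step, state and action. The lower bound holds even if the explorer knows the transition kernel, and it is already large for $N=1$. No summary the size of a Q-table can therefore support task-agnostic RL. We also determine the memory needed when the tasks are announced in advance.

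## 1 Introduction

A main attraction of model-free RL is its small memory. Given one reward function, optimistic Q-learning finds a near-optimal policy with $O(HSA)$ numbers and discards each transition after using it (Jin et al., 2018).

Zhang, Ma and Singla (2020) extended this approach to *task-agnostic RL*, where rewards become available only after exploration. Their algorithm, UCBZero, maintains a Q-table in each of its two phases, and they note the saving in space over model-based methods. Between the phases, however, it hands over every transition it has seen. One would hope to replace this record by something much smaller. Universal value functions, successor features and forward-backward representations all pursue that aim (Schaul et al., 2015; Barreto et al., 2017; Touati and Ollivier, 2021). This leads to our question: *how much must an explorer remember in order to solve tasks it has not yet been given?*

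Sample-complexity lower bounds do not settle this. The usual hard instances hide one slightly better action, which takes many episodes to find but only $\log(HSA)$ bits to record. An explorer that knows the dynamics could also quantize them, hash them, or keep only the important transitions. We show that in the worst case none of this beats a plain table of next states by more than a constant factor.

**Our Contributions:**

1. We prove a lower bound on the memory of every task-agnostic algorithm, however long it explores. For one task and large $S$, it is $\Omega(H^4SA\log(A)/\epsilon^2)$ bits.
2. We match the lower bound, **including all logarithmic factors**, by running UCBZero with a capped record. The number of tasks enters additively, so $A^H$ tasks need the same order of memory as one.
3. We show that if the tasks are announced before exploration, the best one can do is to store either the $N$ policies or the task-agnostic table, whichever is smaller.

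| Setting | Regime | Bits necessary and sufficient |
|---|---|---|
| Task-agnostic | $n_\star\le S$ | $\Theta\big(HSA\,n_\star\log(2S/n_\star)\big)$ |
| Task-agnostic | $n_\star\ge S$ | $\Theta\big(HS^2A\log(2n_\star/S)\big)$ |
| Reward-free | all rewards at once | $\Theta\big(HS^2A\log(H/\epsilon)\big)$ |
| Announced tasks | any $N$, with $p=1/2$ | $\Theta\big(\min\{NHS\log A,\ HSA\log\binom{S+n_\star}{S}\}\big)$ |

*Table 1: Our results, for $\epsilon\le1$ and under condition (3).*

## 2 Related Work

**Exploration without rewards.** Jin et al. (2020) introduced reward-free RL, in which all rewards must be served. Its episode complexity is $\tilde\Theta(H^3S^2A/\epsilon^2)$ (Ménard et al., 2021; Ridel and Cohen, 2026). For polynomially many tasks, Li, Yan, Chen and Fan (2024) and Ridel and Cohen (2026) obtain the leading term $\tilde O(H^3SA/\epsilon^2)$. Chen and Zhang (2026) show that $N$ tasks need $\tilde\Omega(H^3SA\min\{S,\log N\}/\epsilon^2)$ episodes even when they are known. The argument closest to ours is the lower bound of Jin et al. (2020), which decodes order $S$ bits per state-action pair from the policies for exponentially many rewards. Its factors of $H$ and $1/\epsilon$ measure how little one episode reveals, so they do not carry over to memory.

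**Memory and implicit models.** For a single reward, Chen, Lu and Zhang (2026) attain near-optimal sample complexity with $\tilde O(SA)$ memory in discounted MDPs with a generative model. Arumugam and Van Roy (2022) study lossy compression of an MDP through a Bayesian rate-distortion function. Zhang et al. (2020, Theorem 4) recover transition probabilities entrywise from learned values. Richens et al. (2025) do so from the policy of any agent that is competent on multi-step goals. To our knowledge, the minimax memory for a given number of unknown tasks has not been considered.

**Sources of our techniques.** Liberty et al. (2016) showed that sampling is essentially the best way to sketch itemset frequencies, and our result is in that spirit. Our lower bound uses augmented indexing (Miltersen et al., 1998) over a large alphabet, as in Jayram and Woodruff (2013). It also uses Kashin's representation (Kashin, 1977; Lyubarskii and Vershynin, 2010) and the waiting state and tree of Domingues et al. (2021). Our upper bound combines the total-variance analysis of plug-in planning (Azar et al., 2013; Li, Wei, Chi and Chen, 2024) with a PAC-Bayesian change of measure (McAllester, 1999).

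## 3 Preliminaries

We consider episodic MDPs with $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state $s_1$ and time-dependent transitions $P_h(\cdot|s,a)$. A task $r$ assigns to each triple $(h,s,a)$ a reward distribution on $[0,1]$, sampled independently of the next state. As in Zhang et al. (2020), an output policy is a randomized Markov policy or an episode-level mixture of such policies. Equivalently, it is a mixture of deterministic Markov policies. We use the usual notation $V_h^\pi,V_h^*,Q_h^*$, and call $\pi$ $\epsilon$-optimal if $V_1^*(s_1)-V_1^\pi(s_1)\le\epsilon$.

**Definition 1.** An *$M$-bit scheme* consists of an encoder and a planner that share a random seed $\omega$, independent of the MDP and the tasks. The encoder maps $(P,\omega)$ to $Z\in\{0,1\}^M$. For each task $r^{(i)}$, the planner maps $(Z,\omega,i,r^{(i)})$ to a policy. The scheme is *$(N,\epsilon,p)$-correct* if, for every $P$ and every list $r^{(1)},\dots,r^{(N)}$, all $N$ policies are $\epsilon$-optimal with probability at least $1-p$. In an *announced* scheme, the encoder also sees the list of tasks.

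An encoder that knows $P$ can simulate any explorer, and a planner that knows $r$ can simulate sampled rewards. Lower bounds for schemes therefore apply to all task-agnostic algorithms.

**Notation.** Logarithms are natural, and $\gtrsim$ and $\asymp$ hide absolute constants only. We assume $p\le 1/2$ and set
$$n_\star=\Big\lceil \frac{H^2}{\epsilon^2}\min\{S,\;H\log A+\log (N/p)\}\Big\rceil. \tag{1}$$
For $x,y>0$, let $\phi(x,y)=\min\{x,y\}\,(1+|\log(x/y)|)$. This function is nondecreasing in each argument and homogeneous of degree one. Changing its arguments by constant factors thus changes it by a constant factor. For positive integers, the standard binomial estimates give
$$\tfrac12\phi(x,y)\le\log\tbinom{x+y}{x}\le2\phi(x,y). \tag{2}$$

## 4 CappedZero: Exploration with a Bounded Record

Our algorithm uses UCBZero to choose actions and stops recording a triple once it has $n$ samples.

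> **Algorithm 1: CappedZero**
>
> **Parameters:** cap $n$, episode counts $K_1,K_2$.
>
> **Exploration Phase:**
> 1. Run the exploration phase of UCBZero for $K_1$ episodes. Mark each visited pair $(h,s)$.
> 2. Restart it and run $K_2$ episodes. When action $a$ is taken at a marked $(h,s)$, add the next state to the multiset $\mathcal D_h(s,a)$, unless this already has $n$ elements.
> 3. Return the multisets.
>
> **Policy-Optimization Phase, for each task:**
> 1. Give each triple with $n$ stored transitions its empirical next-state distribution and the average of $n$ sampled rewards.
> 2. Give every other triple reward zero and next state $s_1$.
> 3. Return the greedy policy obtained by backward induction.

There are $\binom{S+n}{S}$ multisets of at most $n$ states, so the record takes $HSA\lceil\log_2\binom{S+n}{S}\rceil$ bits. When $H\log A+\log(N/p)>S$, we use a variant that rounds the empirical distributions before storing them and plans with the mean rewards.

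### 4.1 Upper-bounding the Memory of CappedZero

**Theorem 1.** *For $\epsilon\in(0,1]$, CappedZero with suitable parameters is $(N,\epsilon,p)$-correct and passes*
$$O\Big(HSA\log\tbinom{S+n_\star}{S}\Big)$$
*bits between its phases. It explores for $\mathrm{poly}(H,S,A,1/\epsilon,1/p,\log N)$ episodes. If $H\log A+\log(N/p)\le S$, the result holds for all $\epsilon\le H$ and needs only sampled rewards. In that case exploration uses $O(HSA)$ numbers besides the record.*

*Proof Sketch:* The coverage guarantee of UCBZero fills every relevant multiset. The standard analysis of the planner would then require $n$ of order $H^3\log(HSAN/p)/\epsilon^2$, which is too large. We use the following sharper bound.

**Lemma 2.** *Fix a task, and draw $n$ independent next states and rewards at every triple. With probability at least $1-p$, the greedy policy $\hat\pi$ of the empirical MDP satisfies*
$$V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le16H\sqrt{\frac{H\log(2A)+\log(1/p)}{n}}.$$

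The proof takes no union bound over triples. It controls one exponential moment of the total error along a path of the uniformly random policy. Any other policy's path law has density at most $A^H$ with respect to that one, so the confidence term is paid only once per path. Appendix A gives the full proofs. ∎

## 5 Lower Bound

For a sufficiently large absolute constant $C$, we assume
$$S\ge C\log A,\qquad H\ge C(1+\log_AS),\qquad 0<\epsilon\le H/C. \tag{3}$$
Conditions of this kind also appear in the sample lower bounds of Jin et al. (2020) and Ridel and Cohen (2026).

**Theorem 3.** *Under (3), every $(N,\epsilon,p)$-correct scheme uses $\Omega\big(HSA\log\binom{S+n_\star}{S}\big)$ bits.*

*Proof Sketch:* We first show that one next-state distribution can hold about $\eta^{-2}$ symbols. Each symbol is read by measuring the probabilities of fixed sets to accuracy $\eta$. Spare states, or spare numerical precision, provide a further logarithmic factor.

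For a single task we build an optimal stopping problem with $\Theta(H)$ rounds. In each round the agent chooses an action, receives a random label, and may keep that label for the rest of the episode. The labels form up to $\Theta(H)$ groups, each of probability $\Theta(1/H)$, and the task pays for labels in just one group. Each group stores its own symbols at resolution $\eta\asymp\epsilon/H$. The encoder cannot tell which rare group will matter, so it must preserve all of them. For large $S$, this gives $H\cdot H^2/\epsilon^2$ symbols per triple, each worth $\log A$ bits.

For very many tasks, a second MDP lets a task select one triple and test one guess for one of its symbols. Since all tests must succeed together, each symbol can carry order $\log N$ bits. Appendices B and C give the full proof. ∎

Theorem 3 implies that even one unknown task requires $\Omega(\min\{S,H^3/\epsilon^2\})$ bits per triple. This applies to any representation from which policies are computed without further interaction. When $S\ge H^3\log(A)/\epsilon^2$, the total is $\tilde\Theta(H^4SA/\epsilon^2)$. That is the number of transitions in the $\tilde\Theta(H^3SA/\epsilon^2)$ episodes needed to learn the task from scratch (Domingues et al., 2021; Zhang, Chen, Lee and Du, 2024).

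## 6 Unknown vs. Announced Tasks

### 6.1 Memory with Announced Tasks

An encoder that knows the tasks can store one policy for each. These policies come from a common kernel, so one might expect them to compress well jointly. In the worst case they do not, until their total size reaches that of the task-agnostic record.

**Theorem 4.** *Assume (3), $\epsilon\le1$ and $p=1/2$. The least memory of an $(N,\epsilon,p)$-correct announced scheme is*
$$\Theta\Big(\min\Big\{NHS\log A,\ HSA\log\tbinom{S+n_\star}{S}\Big\}\Big).$$

*Proof Sketch:* In the stopping problem, each successive task has an optimal policy containing $\Omega(HS\log A)$ new bits. We announce as many of these tasks as $N$ allows. For very large $N$, we announce all tasks of the second construction. See Appendix C. ∎

### 6.2 A Unified View

Episodes and memory behave differently. For one task and small $\epsilon$, hiding the reward during exploration changes the number of episodes by at most logarithmic factors. It multiplies the memory by at least order $A\min\{S/\log A,\,H^3/\epsilon^2\}$.

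Additional tasks have the opposite effect. While $\log N\le S$, they multiply the number of episodes by $\log N$, but only add $\log N$ to $H\log A$ in (1).

Finally, a summary of $o(HS^2A)$ bits exists exactly when $n_\star=o(S)$, which is when the empirical model is already sparse.

## 7 Conclusions

We determined, up to absolute constants, the memory that must pass between the two phases of task-agnostic RL. A capped table of next states is optimal.

We have not optimized the constants or the number of episodes of CappedZero, and we do not show that optimal memory and optimal episode complexity can be attained together. It also remains open how much memory can be saved if the planner may collect a few new episodes after seeing its task.

## Broader Impact

This work is theoretical. It gives worst-case limits on the size of representations learned by reward-free pretraining.

# Appendices

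## A Proof of Upper Bound

**Proof of Lemma 2.** Let $\Gamma=H\log(2A)+\log(1/p)$. We may assume $n\ge64\Gamma$, since otherwise the claim is trivial. Write $r_h$ for the mean reward, and $\hat Q_h,\hat V_h\in[0,H-h+1]$ for the empirical optimal values. Define the following functions of $(s,a)$:
$$e_h=\hat Q_h-r_h-P_h\hat V_{h+1},\qquad g_h=\hat V_h(s)-\hat Q_h(s,a)\ge0,\qquad \nu_h=1+\mathrm{Var}_{P_h(\cdot|s,a)}(\hat V_{h+1}).$$
Let $\mathbf E_\pi$ average over a path of $\pi$ in the true MDP, with the data held fixed. Put $\mathcal E_\pi=\mathbf E_\pi\sum_h|e_h|$. Since $\hat V_h-P_h\hat V_{h+1}=g_h+r_h+e_h$, telescoping gives
$$\hat V_1(s_1)=\mathbf E_\pi\sum_h(g_h+r_h+e_h). \tag{4}$$

*An exponential moment.* Let $\lambda=\sqrt{n\Gamma}/H\le n/H$. Given the data at steps after $h$, the error $e_h(s,a)$ is an average of $n$ independent centered variables. Each is bounded by $H$ and has variance at most $\nu_h(s,a)$. From $e^x\le1+x+x^2$ on $[-1,1]$ and $e^{|x|}\le e^x+e^{-x}$, the conditional mean of $\exp(\lambda|e_h|-\lambda^2\nu_h/n)$ is at most 2.

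For a fixed path, let $F=\sum_h(\lambda|e_h|-\lambda^2\nu_h/n)(s_h,a_h)$. Integrating out the data at steps $1,2,\dots,H$, in that order, shows that $e^F$ has mean at most $2^H$. By Fubini's theorem and Markov's inequality, $\mathbf E_{\rm unif}\,e^F\le2^H/p$ with probability at least $1-p$. On this event, every policy satisfies
$$\mathbf E_\pi F\le\log\mathbf E_\pi e^F\le\log\big(A^H\,\mathbf E_{\rm unif}\,e^F\big)\le\Gamma.$$
Equivalently,
$$\mathcal E_\pi\le\frac\lambda n\,\mathbf E_\pi\sum_h\nu_h+\frac\Gamma\lambda. \tag{5}$$

*Total variance.* Shifting the index of $\hat V_{h+1}(s_{h+1})^2$ and then using (4),
$$\mathbf E_\pi\sum_h(\nu_h-1)\le\mathbf E_\pi\sum_h\big[\hat V_h^2-(P_h\hat V_{h+1})^2\big]\le2H\,\mathbf E_\pi\sum_h(g_h+r_h+|e_h|)\le2H(H+2\mathcal E_\pi).$$
Substituting into (5) gives $\mathcal E_\pi\le4\sqrt{\Gamma/n}\,(H+\mathcal E_\pi)$, and hence $\mathcal E_\pi\le8H\sqrt{\Gamma/n}$.

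By (4), $V_1^*(s_1)\le\hat V_1(s_1)+\mathcal E_{\pi^*}$. Since $g_h=0$ along $\hat\pi$, we also have $V_1^{\hat\pi}(s_1)\ge\hat V_1(s_1)-\mathcal E_{\hat\pi}$. The lemma follows. ∎

**Proof of Theorem 1.** Let $\delta_h(s)=\max_\pi\Pr^\pi(s_h=s)$. We use the following special case of Zhang et al. (2020, Theorem 3), for UCBZero with its task parameter set to one. There are absolute constants $c',C'>0$ such that, with probability at least $1-p$, a run of $K$ episodes visits every triple satisfying $K\delta_h(s)^2\ge C'H^3SA\log(SAHK/p)$ at least $c'K\delta_h(s)^2/(H^2SA)$ times.

Set $\alpha=\epsilon/(4H^2S)$ and $\alpha'=p/(4HSK_1)$. We can choose $K_1$ and then $K_2$, polynomial in $H,S,A,1/\epsilon,1/p,n$, so that each of the following events fails with probability at most $p/4$:

1. Every pair with $\delta_h(s)\ge\alpha$ is marked.
2. No pair with $\delta_h(s)<\alpha'$ is marked.
3. The second run visits every triple with $\delta_h(s)\ge\alpha'$ at least $n$ times.

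The first and third follow from the cited result. The second is a union bound over pairs and episodes.

Condition on the first run. Define a surrogate MDP in which unmarked pairs have reward zero and next state $s_1$. Under event 1, every policy's value changes by at most $H\cdot HS\alpha=\epsilon/4$. It therefore suffices to be $\epsilon/2$-optimal in the surrogate.

Generate the second run by giving each triple an independent i.i.d. sequence of next states, read in order. The first $n$ entries at the marked triples, together with the deterministic unmarked triples, form an ideal sample from the surrogate. Under events 2 and 3, the planner's model is exactly the empirical model of this ideal sample. It remains to show that planning from the ideal sample fails with probability at most $p/4$.

*Case $H\log A+\log(N/p)\le S$.* Take
$$n=\big\lceil1024H^2\big(H\log(2A)+\log(4N/p)\big)/\epsilon^2\big\rceil=O(n_\star),$$
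and apply Lemma 2 to each task with failure probability $p/(4N)$.

*The other case.* Let $\zeta=\epsilon/(8H^2)$, and take the least $n$ with $HSA\,2^Se^{-n\zeta^2/2}\le p/4$. By Hoeffding's inequality and a union bound over sets of states, all empirical rows are within $\zeta$ of the truth in $\ell_1$, except with probability $p/4$. Round each row to a distribution with entries in $\frac1{n'}\mathbb Z$, where $n'=\lceil S/\zeta\rceil$, moving each entry by at most $1/n'$. With the mean rewards, every policy's value under every task is then accurate to $2\zeta H^2=\epsilon/4$. A rounded row is a multiset of size $n'$, and $n'=O(n_\star)$ because $\epsilon\le1$.

In both cases (2) gives the memory bound. ∎

## B Storing Symbols in a Distribution

The first lemma is a form of Kashin's representation. We include a proof for completeness.

**Lemma 5.** *For every integer $d\ge1$ there is $W\in\{\pm1\}^{64d\times d}$ with the following property. For each $z\in[-1,1]^d$, some $\theta\in[-1,1]^{64d}$ satisfies $W^\top\theta/(64d)=z/(4\sqrt d)$.*

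*Proof.* Draw $W$ uniformly, with rows $W_i$, and let $f(v)=\frac1{64d}\sum_i|\langle W_i,v\rangle|$. For a unit vector $v$, the variable $\langle W_i,v\rangle$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbf Ef(v)\ge1/\sqrt3$. By symmetrization and contraction, with independent signs $\varepsilon_i$,
$$\mathbf E\sup_{\|v\|_2=1}\big(\mathbf Ef(v)-f(v)\big)\le\frac{2}{64d}\,\mathbf E\Big\|\sum_i\varepsilon_iW_i\Big\|_2\le\frac14.$$
So some $W$ has $f(v)\ge\|v\|_2/4\ge\|v\|_1/(4\sqrt d)$ for all $v$. The left side is the support function of $\{W^\top\theta/(64d):\|\theta\|_\infty\le1\}$. The right side is that of $[-1,1]^d/(4\sqrt d)$. Hence the first convex set contains the second. ∎

For an integer $q\ge2$, let $D=\lceil16\log q\rceil\le18\log q$. Fix codewords $c_1,\dots,c_q\in\{\pm1\}^D$ with
$$\langle c_k,c_{k'}\rangle\le D/2\qquad(k\ne k'). \tag{6}$$
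They exist because a random pair violates (6) with probability at most $e^{-D/8}\le q^{-2}$.

**Lemma 6.** *Let $q\ge2$, $Y\ge2304\log q$ and $0<\eta\le1/80$. There are positive integers $J\le Y$ and $L\le\log(1/\eta)$ with*
$$LJ\log q\gtrsim\phi(Y,\eta^{-2}\log q), \tag{7}$$
*numbers $\eta_1,\dots,\eta_L\in[\eta,1/80]$, a set $\mathcal Y$ of at most $Y$ labels, and subsets $B_{j,k}\subseteq\mathcal Y$ for $j\in[J]$, $k\in[q]$, with the following property. Every array $\sigma\in[q]^{L\times J}$ has a distribution $\mu_\sigma$ on $\mathcal Y$ such that, for each $(\ell,j,k)$,*
$$\mu_\sigma(B_{j,k})=\tfrac12+u+\xi, \tag{8}$$
*where:*

- *(a) $u$ depends on $\sigma$ only through its levels $\ell'<\ell$;*
- *(b) $|u|\le\frac1{72}$, $\ |u+\xi|\le\frac1{72}$ and $|\xi|\le\frac98\eta_\ell$;*
- *(c) $\xi\ge\frac78\eta_\ell$ if $\sigma_{\ell,j}=k$, and $\xi\le\frac58\eta_\ell$ otherwise.*

*Proof.* Let $d_1=\lfloor Y/(128D)\rfloor$ and $d_2=\lfloor(80\eta)^{-2}\rfloor$. Both are at least 1. Set
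$$d=\min\{d_1,d_2\},\qquad b=1+\lfloor\log_2(d_1/d)\rfloor,\qquad L=1+\lfloor\log_{100}(d_2/d)\rfloor,$$
$$J=db,\qquad \eta_\ell=\frac{10^{-\ell}}{8\sqrt d},\qquad \mathcal Y=[D]\times[64d]\times\{\pm1\}^b.$$
Then $J\le|\mathcal Y|\le128Dd_1\le Y$. Also $\eta_L\ge1/(80\sqrt{d_2})\ge\eta$, which implies $L\le\log(1/\eta)$. We have $LJ\ge\phi(d_1,d_2)/6$, with $d_1\asymp Y/\log q$ and $d_2\asymp\eta^{-2}$. Homogeneity of $\phi$ gives (7).

Identify $j\in[J]$ with a pair $(f,\beta)\in[d]\times[b]$. With $W$ from Lemma 5, define
$$B_{(f,\beta),k}=\{(e,i,y)\in\mathcal Y:\ y_\beta=c_k(e)W_{if}\}.$$
For each $(e,\beta)$, apply Lemma 5 to the vector with entries $z_f=\sum_\ell10^{-\ell}c_{\sigma_{\ell,(f,\beta)}}(e)$, and call the result $\theta^{e,\beta}$. To sample from $\mu_\sigma$, draw $(e,i)$ uniformly and then draw independent signs $y_\beta$ with means $\theta_i^{e,\beta}$. This gives
$$\mu_\sigma(B_{j,k})=\frac12+\frac12\,\mathbf E_{e,i}\big[c_k(e)W_{if}\theta_i^{e,\beta}\big]=\frac12+\sum_{\ell'=1}^L\eta_{\ell'}\frac{\langle c_{\sigma_{\ell',j}},c_k\rangle}{D}.$$
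Let $u$ collect the terms with $\ell'<\ell$, and let $\xi$ collect the rest. The claims follow from (6), $\sum_{\ell'}\eta_{\ell'}\le1/72$ and $\sum_{\ell'>\ell}\eta_{\ell'}\le\eta_\ell/9$. ∎

We also use Fano's inequality in the following sequential form.

**Lemma 7.** *Let $(X_1,\dots,X_F)$ be finitely valued and independent of $\omega$, and let $Z$ be a random $M$-bit string. Suppose that $(Z,\omega,X_{<i})$ determines a set $\mathcal L_i$ with $\Pr(X_i\in\mathcal L_i)\ge1/2$. Suppose also that each fixed possible value $\mathcal L$ of this set satisfies $\Pr(X_i\in\mathcal L\mid X_{<i})\le e^{-\beta_i}$. Then*
$$M\log2\ge\sum_i(\beta_i/2-\log2).$$

*Proof.* The chain rule gives $M\log2\ge\sum_iI(X_i;Z\mid X_{<i},\omega)$. The $i$th term is the KL divergence between the true law of $(X_{\le i},Z,\omega)$ and the law in which $X_i$ is redrawn given $X_{<i}$. The event $X_i\in\mathcal L_i$ has probability at least $1/2$ under the first law and at most $e^{-\beta_i}$ under the second. Apply data processing and $\mathrm{kl}(a\|b)\ge a\log(1/b)-\log2$. ∎

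## C Proof of Lower Bound

Throughout this appendix, let
$$T=\lfloor(H-1)/6\rfloor,\qquad R=4T,\qquad m=\lfloor S/8\rfloor,\qquad\eta=512\epsilon/T.$$
Condition (3) ensures that $T\asymp H$, $m\asymp S$, $\eta\le1/80$, $m\ge2304\log A$ and $\lceil\log_Am\rceil\le T-1$. The last $R$ steps of an episode all have index at least $2T+2$. Unspecified transitions are self-loops, and unspecified rewards are zero.

### C.1 The stopping problem

**Proposition 8.** *Let $n_0=H^2\min\{S,H\log A\}/\epsilon^2$. Every $(1,\epsilon,1/2)$-correct scheme has $M\gtrsim HSA\,\phi(S,n_0)$. Every $(N,\epsilon,1/2)$-correct announced scheme has $M\gtrsim\min\{NHS\log A,\ HSA\,\phi(S,n_0)\}$.*

*Proof.* Let $G=\min\{T,\lfloor m/(2304\log A)\rfloor\}$. Apply Lemma 6 with $q=A$ and $Y=m/G$.

**The MDP.** Besides $s_1$, there are $m$ *keys*, the *labels* $([G]\times\mathcal Y)\cup\{\bot\}$, and an absorbing *locked* copy of each label. This uses at most $3m+3\le S$ states.

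Draw independent uniform permutations $\tau_{t,x}^{\ell,g,j}$ of $[A]$, one for each $(t,x,\ell,g,j)\in[T]\times[m]\times[L]\times[G]\times[J]$. Let $\mu^g_{t,x,a}$ be the distribution of Lemma 6 for the array $\sigma_{\ell,j}=\tau^{\ell,g,j}_{t,x}(a)$.

From $s_1$, every action leads to a uniform key. Round $t\in[T]$ has two steps:

- At step $2t$, action $a$ at key $x$ leads to label $(g,y)$ with probability $\mu^g_{t,x,a}(y)/(2T)$. The remaining probability goes to $\bot$.
- At step $2t+1$, action 1 leads to the locked copy of the current label. Every other action leads to a uniform key if $t<T$, and to the locked copy of $\bot$ if $t=T$.

**The tasks.** Fix an index $(\ell,g,j,k)$ with $k\in[A-1]$. Call the labels in $\{g\}\times B_{j,k}$ *good*. As in (8), write
$$\mu^g_{t,x,a}(B_{j,k})=\tfrac12+u_{t,x,a}+\xi_{t,x,a}.$$
Define deterministic numbers by
$$\bar v_{T+1}=0,\qquad\bar\kappa_t=\frac{R-\bar v_{t+1}}{2T},\qquad\bar v_t=\bar v_{t+1}+\frac{1+\bar\kappa_t}2.$$
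By induction, $0\le\bar v_t\le\frac32(T+1-t)$ and $\bar\kappa_t\in[0,2]$.

The task pays 1 at a locked good label in each of the last $R$ steps. It also pays
$$r_{2t}(x,a)=\tfrac12-\bar\kappa_tu_{t,x,a}\in[0,1]$$
at the keys, in order to cancel the coarser levels. By Lemma 6(a), the task depends only on the permutations at levels $\ell'<\ell$.

**The optimal actions.** Let $v_t$ be the average of $V^*_{2t}$ over keys, with $v_{T+1}=0$. Key rewards total at most $T$, and under any policy a good label appears with probability at most $1/2$. Hence $0\le v_t\le T+R/2=3T$, and
$$\kappa_t:=\frac{R-v_{t+1}}{2T}\in[\tfrac12,2].$$
In round $t$, a good label has optimal value $R$, and any other label has optimal value $v_{t+1}$. Dropping the subscripts on $u$ and $\xi$,
$$Q^*_{2t}(x,a)=v_{t+1}+\frac{1+\kappa_t}2+(\kappa_t-\bar\kappa_t)u+\kappa_t\xi. \tag{9}$$
Put $w_t=v_t-\bar v_t$, so that $\kappa_t-\bar\kappa_t=-w_{t+1}/(2T)$. Then
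$$Q^*_{2t}(x,a)-\bar v_t=w_{t+1}\Big(1-\frac{1/2+u}{2T}\Big)+\kappa_t\xi.$$
By Lemma 6(b), $|w_t|\le|w_{t+1}|+\frac94\eta_\ell$. Summing over rounds gives $|\kappa_t-\bar\kappa_t|\le\frac98\eta_\ell$.

Let $X(t,x)=(\tau^{\ell,g,j}_{t,x})^{-1}(k)$. By (9) and Lemma 6(c), this action beats every other action by at least
$$\frac12\cdot\frac{\eta_\ell}4-\frac98\eta_\ell\cdot\frac2{72}\ \ge\ \frac\eta{16}. \tag{10}$$

**A near-optimal policy reveals most of $X$.** Let $\pi$ be a deterministic Markov policy. Let $\gamma_t$ be the fraction of keys with $\pi_{2t}(x)\ne X(t,x)$. Let $v_t^\pi$ be the average of $V^\pi_{2t}$ over keys, with $v^\pi_{T+1}=0$.

With probability at least $1-1/(2T)$, the label in round $t$ is not good. At such a label $\pi$ obtains either $0$ or $v^\pi_{t+1}\ge0$, while the optimum is $v_{t+1}$. Together with (10), this gives
$$v_t-v_t^\pi\ge\frac\eta{16}\gamma_t+\Big(1-\frac1{2T}\Big)(v_{t+1}-v^\pi_{t+1}).$$
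Since $(1-\frac1{2T})^T\ge\frac12$,
$$V_1^*(s_1)-V_1^\pi(s_1)\ge\frac\eta{32}\sum_t\gamma_t=16\epsilon\cdot\frac1T\sum_t\gamma_t.$$
By linearity, an $\epsilon$-optimal mixture prescribes a wrong action with probability at most $1/16$, on average over $(t,x)$. Its most likely action therefore differs from $X(t,x)$ on at most $Tm/8$ pairs.

**Counting bits.** There are $F=LGJ(A-1)$ indices $(\ell,g,j,k)$. Order them lexicographically, and let $X_1,\dots,X_F\in[A]^{Tm}$ be the corresponding words. The words $X_{<i}$ determine all permutations at earlier levels, and hence determine task $i$.

For an ordinary scheme, set $F'=F$. For an announced scheme, set $F'=\min\{N,F\}$ and announce the first $F'$ tasks, padding the list with zero tasks. For each $i\le F'$, run the planner on task $i$. Let $\mathcal L_i$ be the Hamming ball of radius $Tm/8$ around the word of its most likely actions. Correctness gives $\Pr(X_i\in\mathcal L_i)\ge1/2$.

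Given $X_{<i}$, the coordinates of $X_i$ are independent, and each is uniform on $q_i=A-k+1\ge2$ values. There are at most $2^{0.55Tm}$ sets of at most $Tm/8$ coordinates. Any fixed ball thus has conditional probability at most
$$2^{0.55Tm}q_i^{-7Tm/8}\le q_i^{-Tm/4}.$$
Since $Tm\ge16$, Lemma 7 yields
$$M\log2\ge\frac{Tm}{16}\sum_{i\le F'}\log q_i\ge\frac{Tm}{32}F'\log A.$$
For the last step, the terms $\log q_i$ run through the decreasing block $\log A,\dots,\log2$ repeatedly. This block has mean at least $\frac12\log A$, because $A!\ge A^{A/2}$.

Finally, (7) and $G\log A\asymp\min\{S,H\log A\}$ give
$$TmF\log A\gtrsim HSA\cdot G\,\phi\big(m/G,\ \eta^{-2}\log A\big)=HSA\,\phi\big(m,\ \eta^{-2}G\log A\big)\asymp HSA\,\phi(S,n_0).$$
Both claims follow. ∎

### C.2 Many tasks

**Proposition 9.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that $\Lambda:=\min\{S,\log N\}\ge C_1H\log A$ and $H/\epsilon<S$. Then every $(N,\epsilon,1/2)$-correct scheme, announced or not, has $M\gtrsim HSA\,\phi(S,H^2\Lambda/\epsilon^2)$.*

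*Proof.* Apply Lemma 6 with $Y=m$ and $q=\lfloor\min\{\sqrt N,e^{m/2304}\}\rfloor$. Condition (3) gives $\log(HSA)\le3H\log A$. For large $C_1$, we therefore have $\log q\asymp\Lambda$ and $q\ge(HSA)^3$. Also $J\le S$ and $L\le\log(H/\epsilon)\le S$, so
$$TmA\cdot LJ\le q. \tag{11}$$

**The MDP.** At $s_1$, action 1 leads to an absorbing *safe* state. Every other action leads to a *waiting* state. At steps $2,\dots,T+1$, action 1 moves from the waiting state to the root of a deterministic tree.

The tree has $m$ leaves, all at depth $h_0=\lceil\log_Am\rceil$, and $\lceil m/A^i\rceil$ nodes at height $i$. Each inner node has between 1 and $A$ children, and every action leads to one of them. For each *cell* $z=(t,x,a)\in[T]\times[m]\times[A]$, some policy takes action $a$ at leaf $x$ at step $t+2+h_0$ with probability one.

By (11), we can assign distinct codewords $c^z$ from (6) to the cells. Also give each cell an independent uniform array $\sigma^z\in[q]^{L\times J}$. From cell $z$, the next state is drawn as follows:

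- With probability $1/2$, it is a *data* label drawn from $\mu_{\sigma^z}$.
- With probability $1/2$, it is the *signature* label $(e,c^z(e))\in[D]\times\{\pm1\}$, with $e$ uniform.

Labels are absorbing and are reached by step $2T+2$. The tree has at most $3m+1$ nodes, and $2D\le m$. So at most $5m+4\le S$ states are used.

**The tasks.** Fix $(\ell,z,j,k)$ with $k\in[q]$, and write $\mu_{\sigma^z}(B_{j,k})=\frac12+u+\xi$ as in (8). In each of the last $R$ steps, the task pays

- $1$ at the data labels in $B_{j,k}$ and at the $D$ signature labels of $z$;
- $\frac12\big(\frac32+u+\frac34\eta_\ell\big)\in[0,1]$ at the safe state.

This task depends only on levels $\ell'<\ell$. By (11), there are at most $q^2\le N$ tasks in all. We place them in one list in a fixed order, padded with zero tasks.

Passing through $z$ has value $\frac R2(\frac32+u+\xi)\ge\frac R2(\frac32-\frac1{72})$. By (6), passing through any other cell has value at most $\frac R2(\frac34+\frac12+\frac1{72})$, which is smaller. Hence, for $a\ne1$,
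$$Q_1^*(s_1,a)-Q_1^*(s_1,1)=\tfrac R2\big(\xi-\tfrac34\eta_\ell\big).$$
This is at least $R\eta/16=128\epsilon$ if $\sigma^z_{\ell,j}=k$, and at most $-128\epsilon$ otherwise. So an $\epsilon$-optimal policy chooses the safe action with probability below $1/2$ exactly when $\sigma^z_{\ell,j}=k$.

**Counting bits.** Order the $TmALJ$ symbols by increasing level. The earlier symbols determine the $q$ tasks that test the next one. With probability at least $1/2$, the planner solves all these tasks and so identifies that symbol. Apply Lemma 7 with singleton sets and $\beta_i=\log q$, and then (7):
$$M\gtrsim TmA\cdot LJ\log q\gtrsim HSA\,\phi(m,\eta^{-2}\log q)\asymp HSA\,\phi(S,H^2\Lambda/\epsilon^2).\qquad∎$$

### C.3 Proofs of Theorems 3 and 4

First let $p=1/2$, and keep the notation $n_0$ and $\Lambda$ from above. There are three cases.

1. If $\Lambda<C_1H\log A$, then $n_\star\asymp n_0$.
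2. If $H/\epsilon\ge S$, then $n_0\ge S^2$ and $n_0\le n_\star\le2Sn_0$. It follows that $\phi(S,n_\star)\asymp S\log n_0\asymp\phi(S,n_0)$.
3. Otherwise, the hypotheses of Proposition 9 hold and $n_\star\asymp H^2\Lambda/\epsilon^2$.

A scheme that is correct for $N$ tasks is correct for one. Use Proposition 8 in the first two cases and Proposition 9 in the third. With (2), this proves Theorem 3 for $p=1/2$, as well as the lower bound in Theorem 4.

For general $p\le1/2$, let $N'=N\lfloor1/(2p)\rfloor\ge N/(4p)$. The encoder of an ordinary scheme does not see the tasks. We may therefore split $N'$ tasks into lists of length $N$ and use the same string $Z$ for each list. By a union bound, an $(N,\epsilon,p)$-correct scheme is $(N',\epsilon,1/2)$-correct. The corresponding values of $n_\star$ agree up to a constant factor, which proves Theorem 3.

For the upper bound in Theorem 4, either use Theorem 1 or store an optimal deterministic policy for each task in $NHS\lceil\log_2A\rceil$ bits, whichever is smaller. ∎
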